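# Matrix Multipliers for the Star-Star Concentrator Location Problem: A Randomized (ln k − Ω(ln ln ln k))-Approximation

Claude

*Autonomous unpublished manuscript*

We study the star-star concentrator location problem (SSCLP) with hard capacity $k$ and arbitrary non-negative integer costs. Mirzaian's algorithm finds a network of cost $\bar z$ and a lower bound $\underline z$ with $\bar z\le k\underline z$. We replace his vector of Lagrangian multipliers by a matrix. This leads to a randomized polynomial-time algorithm which, for $k\ge16$ and with high probability, finds a network and a lower bound satisfying
$$\bar z\le\Big(\ln k-\tfrac1{50}\ln\ln\ln k+O(1)\Big)\,\underline z .$$
No capacity is exceeded and no triangle inequality is assumed. As $k$ grows, the ratio falls below the harmonic number $H_k$ by an unbounded amount. Its leading term is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

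## I. INTRODUCTION

In SSCLP each of $n$ terminals must be connected either to a central site $0$ or to a concentrator installed at one of the sites $1,\dots,m$. A concentrator at site $j$ costs $d_j$ and serves at most $k\le n$ terminals, and a site holds at most one concentrator. Connecting terminal $i$ to site $j$ costs $c_{ij}$. A cheapest network is sought. This is non-metric facility location with uniform hard capacities.

Mirzaian [15, Theorems 5 and 6] computes, in polynomial time, a network and a lower bound within a factor $k$ of each other. His relaxations cannot certify more. Take $k+1$ terminals, an expensive central site, and two sites with $d_1=0$, $d_2=1$ and free connections. The optimum is $1$, while even his strongest linear program has value $1/k$.

For general costs, Bar-Ilan, Kortsarz and Peleg [4] obtained a ratio logarithmic in the instance size and the largest cost. If every connection is either free or prohibitively expensive, Wolsey's greedy algorithm [18] has ratio $H_k=\ln k+0.577\ldots+o(1)$; see also [7]. Better ratios have been published for weighted $k$-set cover, the subcase in which a site can reach at most $k$ terminals. Improving on Hassin and Levin [12], Gupta, Lee and Li [11] obtained $H_k-\Omega(\ln^2k/k)$ for fixed $k$. With unit costs as well, the saving over $H_k$ is about $0.64$ [9]. Trevisan [17] showed that a ratio $\ln k-C\ln\ln k$ is NP-hard for $k$-set cover, for some constant $C$. For metric costs constant ratios are known [1], and we do not improve those.

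Our main result, Theorem 4, saves a term of order $\ln\ln\ln k$ over $H_k$ for the general problem. The algorithm computes a matrix multiplier, samples sites according to it, and finishes greedily. The analysis has two main steps. First, what remains after sampling behaves like an ordinary hitting set problem, in spite of the capacities (Appendix A). Second, that problem has a very cheap solution (Appendix B).

Several tools are borrowed. Random determinants encode assignments as in Lovász [14]. The multiplier is a form of Brascamp–Lieb scaling [10], computed by geodesic gradient steps as in [5]. The greedy procedure is that of Zelikovsky [19] and of Charikar and Guha [6]. Other sources are named where they are used.

## II. NOTATION, ASSUMPTIONS, AND PROBLEM FORMULATIONS

The problem is denoted by P and its optimal value by $v(\mathrm P)$. Let $N=n+m$, with $m\ge1$. Constants in $O(\cdot)$ are absolute. For matrices, $\|\cdot\|$ is the Frobenius norm, $\preceq$ is the positive semidefinite order, and $[A,B]=AB-BA$. From Section IV on we assume that $k$, and hence $N$, exceeds a suitable absolute constant, except in Theorem 4.

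For $Y\subseteq\{1,\dots,m\}$ put $d(Y)=\sum_{j\in Y}d_j$, and let $d_0=0$. Let $g(Y)$ be the least cost of an assignment of all terminals that respects the capacities, where assigning $i$ to $j$ costs
$$c_{ij}\ \text{ if } j\in Y\cup\{0\},\qquad c_{ij}+d_j\ \text{ otherwise.}$$
This is a transportation problem. Installing concentrators at the sites it uses gives a network of cost at most $d(Y)+g(Y)$.

We also need a determinantal formulation. Let $b>1$ and $\beta=2\ln b$. Put $A_0=\operatorname{diag}(b^{-c_{i0}})$. For $j\ge1$ let $A_j$ be the $n\times k$ matrix with entries $\xi_{ijs}b^{-c_{ij}}$, $1\le s\le k$. Define
$$M_j=A_jA_j^T,\qquad M(Y)=M_0+\sum_{j\in Y}M_j+\sum_{j\notin Y\cup\{0\}}b^{-2d_j}M_j .$$
Except in the proof of (i) below, $b=2^{N^3}$ and the $\xi_{ijs}$ are independent and uniform in $\{1,\dots,4^N\}$. Fix an optimal network, with site set $Y^*$ and connection cost $C^*$.

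**Lemma 1.** (i) The function $g$ is nonincreasing and supermodular.

(ii) For every $Y$, $\beta g(Y)\le-\ln\det M(Y)+O(N^2)$.

(iii) If $N\ge4$, then with probability at least $1-2^{-N}$,
$$\det\Big(M_0+\sum_{j\in Y^*}M_j\Big)\ge\tfrac14b^{-2C^*}. \tag{1}$$

*Proof.* By the Cauchy–Binet formula, $\det M(Y)$ is a sum of squared $n\times n$ minors. Each nonzero term of a minor corresponds to a feasible assignment. It equals $\pm b^{-\mathrm{cost}}$ times a monomial in $\xi$, with the cost measured as in $g(Y)$. Distinct terms of one minor have distinct monomials, and every feasible assignment occurs in some minor. Counting terms gives (ii).

For algebraically independent $\xi$, the same expansion gives $g(Y)=-\lim_{b\to\infty}\beta^{-1}\ln\det M(Y)$. For $M\succeq0$, the difference $\ln\det(X+M)-\ln\det X$ is non-negative and nonincreasing in $X\succ0$. This gives (i).

For (iii), take a minor in which the optimal assignment occurs, using only columns from $Y^*\cup\{0\}$. As a polynomial in $1/b$, its lowest exponent is $C^*$. The coefficient is a nonzero integer polynomial in $\xi$ of degree at most $n$, so it vanishes with probability at most $n4^{-N}$. If it does not vanish, the minor has absolute value at least $b^{-C^*}(1-n!\,4^{Nn}/b)\ge b^{-C^*}/2$. ∎

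## III. A GREEDY PROCEDURE FOR P

**Procedure GREEDY($Y_0$)**

*Step 1.* Set $Y=Y_0$. While some $j$ has $g(Y)-g(Y\cup\{j\})>d_j$, add to $Y$ such a site with the largest ratio $(g(Y)-g(Y\cup\{j\}))/d_j$.

*Step 2.* Return the network given by the transportation problem for $g(Y)$.

End.

Sites with $d_j=0$ do not affect $g$, so the ratio is defined.

**Lemma 2.** For every site set $Y'$ and every $\rho\ge1$, the network returned costs at most
$$d(Y_0)+d(Y')\ln\rho+(1-1/\rho)\,g(Y_0\cup Y')+g(Y_0)/\rho .$$

*Proof.* Let $D=d(Y')$. If $D=0$, the claim holds because $d+g$ never increases. Otherwise put $x=g(Y)-g(Y_0\cup Y')$, and define the concave function
$$\psi(x)=x\quad(x\le D),\qquad \psi(x)=D+D\ln(x/D)\quad(x>D).$$
By Lemma 1(i), some site of $Y'$ has ratio at least $x/D$. A chosen site therefore has ratio at least $\max\{1,x/D\}=1/\psi'(x)$, so $d(Y)+\psi(x)$ never increases. At termination $x\le D$ and $\psi(x)=x$. At the start, use the tangent bound $\psi(x)\le D\ln\rho+x/\rho$. ∎

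**Theorem 1.** For every $k$, GREEDY($\emptyset$) returns a network of cost at most $C^*+(1+\ln k)\,d(Y^*)$.

*Proof.* We have $g(Y^*)\le C^*$ and $g(\emptyset)\le C^*+k\,d(Y^*)$. Apply Lemma 2 with $Y'=Y^*$ and $\rho=k$. ∎

The remaining sections find a better starting set $Y_0$.

## IV. A LAGRANGIAN RELAXATION WITH MATRIX MULTIPLIERS

In this section all costs are at most $N^3$ and $v(\mathrm P)\le N^2$. Section VI reduces the general case to this one.

### A. The Lower Bound

For an invertible $n\times n$ matrix $R$, let $\tilde M_j=RM_jR^T$ and $\ell_j=\ln\det(I+\tilde M_j)$. The Lagrangian is
$$L(R)=\ln\det(RR^T)-2\ell_0-\sum_{j=1}^m\ln\big(1+e^{\ell_j-\beta d_j}\big).$$
For $R=\operatorname{diag}(b^{\lambda_i})$ with $\lambda_i\le c_{i0}$, the quantity $L/\beta$ is a smoothed form of the relaxation LR1($\lambda$) of [15]. Define
$$B_j=\tilde M_j(I+\tilde M_j)^{-1},\qquad y_0=2,\qquad y_j=\big(1+e^{\beta d_j-\ell_j}\big)^{-1}\ \ (j\ge1).$$
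These quantities are rational if $R$ is.

**Theorem 2.** Suppose (1) holds. Then $L(R)\le\beta\,v(\mathrm P)+\ln4$ for every $R$. Moreover, a rational $R$ with
$$\Big\|I-\sum_{j=0}^my_jB_j\Big\|\le N^{-6} \tag{2}$$
can be found in polynomial time.

*Proof.* The function $X\mapsto\ln\det(I+X)$ is subadditive on positive semidefinite matrices. Hence (1) gives
$$\ln\det(RR^T)-\beta C^*-\ln4\le\ell_0+\sum_{j\in Y^*}\ell_j\le2\ell_0+\beta d(Y^*)+\sum_{j=1}^m\ln\big(1+e^{\ell_j-\beta d_j}\big),$$
which is the first claim.

Let $\Delta=I-\sum_jy_jB_j$. For symmetric $H$, the derivative of $L(e^{sH/2}R)$ at $s=0$ is $\operatorname{tr}(H\Delta)$. Expand each $\det(I+\tilde M_j)$ into principal minors in an eigenbasis of $H$. Counting $\ell_0$ twice, $L$ has $m+2$ subtracted terms, and each takes the form $\ln\sum_a\gamma_ae^{sh_a}$ with $\gamma_a\ge0$ and $|h_a|\le n\|H\|$. The second derivative of such a term is a variance, and is at most $n^2\|H\|^2$.

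Thus the step $R\leftarrow e^{H/2}R$ with $H=\Delta/N^3$ increases $L$ by at least $\|\Delta\|^2/(2N^3)$. Since $L(I)\ge-O(N^3)$ and $L\le O(N^5)$, condition (2) is reached from $R=I$ in $O(N^{20})$ steps.

Multiplying $R$ on the left by $I+E$, with $\|E\|\le\frac12$, changes $L$ by $O(N^2\|E\|)$. So $e^{H/2}$ may be rounded to $O(\log N)$ binary places while keeping half the gain. The bit length of $R$ then stays polynomial. ∎

### B. From Multipliers to Networks

Fix $R$ satisfying (2). Put
$$z=L(R)/\beta,\qquad F=\sum_jy_jd_j,\qquad \tilde M(Y)=RM(Y)R^T,\qquad \pi(Y)=\beta^{-1}\ln\det\big(I+\tilde M(Y)^{-1}\big).$$

**Lemma 3.** We have $F\le z+\frac12$. If $Y$ contains every $j\ge1$ with $y_j\ge\frac12$, then $g(Y)\le z+1+\pi(Y)$.

*Proof.* By (2), $2B_0\preceq(1+N^{-6})I$, so $\tilde M_0\preceq2I$ and $\ell_0=O(N)$. Since $M_j\preceq b^{2N^3+1}M_0$, we get $\sum_jy_j\ell_j=O(N^5\beta)$.

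The logarithm is operator monotone, and $\tilde M(Y)\succeq\tilde M_j$ for $j\in Y$. With (2) this gives, for every $Y$,
$$\operatorname{tr}\ln\big(I+\tilde M(Y)\big)\ge(1-N^{-6})\sum_{j\in Y}y_j\operatorname{tr}\big(B_j\ln(I+\tilde M_j)\big)\ge\sum_{j\in Y}y_j\ell_j-O(\beta/N).$$
The last step uses $\frac{x}{1+x}\ln(1+x)\ge\ln(1+x)-1$.

Next, $\ln(1+e^x)\le yx+\ln2$ when $y=(1+e^{-x})^{-1}$. Therefore
$$\ln\det(RR^T)\le\beta z-\beta F+\sum_{j\ge1}y_j\ell_j+O(N).$$
Also $-\ln\det M(Y)=\ln\det(RR^T)-\operatorname{tr}\ln(I+\tilde M(Y))+\beta\pi(Y)$. Lemma 1(ii) now yields
$$g(Y)\le z-F+\beta^{-1}\sum_{j\ge1,\ j\notin Y}y_j\ell_j+\pi(Y)+O(1/N).$$
If $y_j<\frac12$ then $\ell_j<\beta d_j$, which proves the second claim. For the first, let $Y$ contain all sites. Then $\tilde M(Y)\succeq\sum_jB_j\succeq I/4$, so $\pi(Y)=O(1/N)$, while $g(Y)\ge0$. ∎

## V. A SAMPLING PROCEDURE

### A. Frames and Defects

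A *frame* is a finite atomless measure space $(\Omega,y)$ in which each point $p$ carries an orthogonal projection $P_p$ of $\mathbb R^n$ and an integer cost $d_p\ge0$. We require that these take finitely many values, that $\operatorname{rank}P_p\le k$ whenever $d_p>0$, and that
$$\int P_p\,dy=I .$$
Put $F_\Omega=\int d_p\,dy$. For $\theta\ge0$ let
$$a_\theta=y\{p:d_p>\theta\},\qquad D_\theta=\int_{d_p>\theta}P_p\,dy,$$
so that $\operatorname{tr}D_\theta\le ka_\theta$. Sums over $\theta$ run over the *levels* $0,1,2,4,\dots$, and $\hat\theta=\max\{\theta,1\}$. Geometric summation gives, for $\rho\ge1$,
$$\sum_\theta\hat\theta a_\theta\le2F_\Omega,\qquad\sum_\theta\hat\theta a_{\rho\hat\theta}\le2F_\Omega/\rho. \tag{3}$$

Let $\eta=10^{-4}$. For finite $Z\subseteq\Omega$, let $U_\theta(Z)$ be the span of the eigenvectors of $\sum_{p\in Z}P_p+I-D_\theta$ with eigenvalue at most $\eta$. The *defect* $\operatorname{def}_\theta(Z)$ is its dimension. It counts the directions reached neither by $Z$ nor by points of cost at most $\theta$.

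The multiplier $R$ gives a frame as follows. Obtain $B_j^-$ from $B_j$ by replacing its eigenvalues below $N^{-6}$ by zero. Let $G_0=\sum_jy_jB_j^-$, whose eigenvalues lie within $N^{-4}$ of $1$, and put
$$B_j'=(1-N^{-4})\,G_0^{-1/2}B_j^-G_0^{-1/2},\qquad y_j'=y_j/(1-N^{-4}).$$
Then $0\preceq B'_j\preceq I$ and $\sum_jy_j'B_j'=I$. Let $\Omega=\{0,\dots,m\}\times[0,1]$, with density $y_j'$ on the $j$th interval. The point $p=(j,\zeta)$ *belongs to* site $j$ and has cost $d_j$. Its projection $P_p$ is the spectral projection of $B_j'$ for the eigenvalues above $\zeta$. This is a frame, with $F_\Omega=F/(1-N^{-4})$.

**Lemma 4.** In this frame, suppose that for each level $\theta$ a set $Z_\theta$ of at most $q$ points is given. Suppose that each point of $Z_\theta$ belongs to a site of $Y$ or costs at most $\theta$. Then
$$\pi(Y)\le\sum_\theta\hat\theta\operatorname{def}_\theta(Z_\theta)+O\big(N^{-2}\ln(N(q+1))\big).$$

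*Proof.* The nonzero eigenvalues of $B_j'$ are at least $N^{-6}/2$. So a point of site $j$ satisfies $P_p\preceq2N^6G_0^{-1/2}\tilde M_jG_0^{-1/2}$, and
$$\sum_{p\in Z_\theta}P_p+I-D_\theta\preceq2N^6(q+1)\,b^{2\theta}\,G_0^{-1/2}\tilde M(Y)G_0^{-1/2}.$$
Let $\kappa=\eta/(4N^6(q+1))$, and write the eigenvalues of $\tilde M(Y)$ as $\kappa b^{-2s_1},\dots,\kappa b^{-2s_n}$. By the min-max principle, at most $\operatorname{def}_\theta(Z_\theta)$ of the $s_i$ exceed $\theta$. Hence $\sum_i\max\{s_i,0\}\le\sum_\theta\hat\theta\operatorname{def}_\theta(Z_\theta)$. Finally, $\pi(Y)\le\sum_i\max\{s_i,0\}+n\beta^{-1}\ln(2/\kappa)$. ∎

### B. A Cheap Completion of the Sample

Take any frame, and let $t\ge2T\ge2$. Let $S'$ and $\mathcal P$ be independent Poisson processes on $\Omega$ with intensities $(t-T)y$ and $2Ty$. We call $\mathcal P$ the *pool*. Mark each of its points independently with probability $\frac12$. The *sample* $S$ consists of $S'$ and the marked points, so it is a Poisson process with intensity $ty$. A subset $\omega\subseteq\mathcal P$ is *live* if it has no marked point.

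The next two lemmas are proved in Appendices A and B.

**Lemma 5.** Fix a level $\theta$. There are a random variable $\mathrm{Err}\ge0$ and integers $n_\omega\ge0$, $\omega\subseteq\mathcal P$, with the properties below. The $n_\omega$ are determined by $S'$, $\mathcal P$ and auxiliary randomness independent of the marks.

(i) Whenever $S\subseteq Z\subseteq S'\cup\mathcal P$, we have $\operatorname{def}_\theta(Z)\le5\sum_{\omega\cap Z=\emptyset}n_\omega+\mathrm{Err}$.

(ii) $\mathbb E\,\mathrm{Err}=O(T^2t^{-1/2})\,ke^{-t}a_\theta$.

(iii) $\mathbb E\sum_{\omega\text{ live}}n_\omega\le8ke^{-t}a_\theta$. The terms with $|\omega|\notin[T/2,2T]$ contribute at most $32ke^{-t}a_\theta/T$.

(iv) For each $\theta'\ge0$, $\ \mathbb E\sum_{\omega\text{ live}}n_\omega\,|\{p\in\omega:d_p>\theta'\}|\le8Tke^{-t}a_{\theta'}$.

**Lemma 6.** Let $J$ be a finite set with positive weights $\mu_j$. Consider a finite family of subsets of $J$, repetitions allowed, each of weight between $\frac18$ and $1$. During a period of length $T\ge3$, each $j$ independently receives Poisson arrivals at rate $\mu_j$. A set *survives* if none of its elements receives an arrival. Let $\nu$ be the expected number of survivors. Then the least number of elements that hit all survivors has expectation
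$$O\big((\ln T)^{-1/21}\big)\,\big(\mu(J)+\nu\big).$$

From now on,
$$\rho=(\ln\ln k)^{1/50},\qquad t=\lceil\ln(k/\rho)\rceil,\qquad T=t^{1/5}. \tag{4}$$

**Theorem 3.** For every frame and all sufficiently large $k$, there are random sets $Z_\theta$ with $S\subseteq Z_\theta\subseteq S'\cup\mathcal P$ such that

(i) $\mathbb E\sum_\theta\hat\theta\operatorname{def}_\theta(S)=O(\rho F_\Omega)$;

(ii) $\mathbb E\sum_\theta\hat\theta\operatorname{def}_\theta(Z_\theta)=O(F_\Omega)$;

(iii) $\mathbb E\sum_\theta\ \sum_{p\in Z_\theta\setminus S,\ d_p>\theta}d_p=O(F_\Omega/\ln\rho)$.

*Proof.* Since $ke^{-t}\le\rho$ and $\rho T^2t^{-1/2}\le1$, we have $\mathbb E\,\mathrm{Err}=O(a_\theta)$. Statement (i) follows from Lemma 5 with $Z=S$, and (3).

Fix $\theta$. Call a point *cheap* if $d_p\le\theta$, *dear* if $d_p>\rho\hat\theta$, and *medium* otherwise. Call $\omega$ *regular* if $T/2\le|\omega|\le2T$ and it has at most $T/4$ dear points. By Lemma 5(iii) and (iv),
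$$\mathbb E\sum_{\omega\text{ live, not regular}}n_\omega=O\big(\rho a_\theta/T+\rho a_{\rho\hat\theta}\big). \tag{5}$$

Condition on everything except the marks of the medium points. Let $J$ be the set of medium points of the pool, each with weight $1/(2T)$. For every regular $\omega$ with no cheap point and no marked dear point, take $n_\omega$ copies of $\omega\cap J$. These sets have weight in $[\frac18,1]$. Marking a point with probability $\frac12$ is equivalent to asking for an arrival in a period of length $2T\ln2$, so Lemma 6 applies.

Removing the conditioning, we have $\mathbb E\mu(J)\le a_\theta$ and $\mathbb E\nu\le8\rho a_\theta$. So the survivors have a hitting set of expected size $O(\rho(\ln T)^{-1/21}a_\theta)$.

Let $Z_\theta$ consist of $S$, this hitting set, and all cheap points of the pool. It meets every regular $\omega$ with $n_\omega>0$. Lemma 5(i), (5) and (3) give (ii).

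A medium point costs at most $\rho\hat\theta$. By (3), the sum in (iii) is therefore $O(\rho^2(\ln T)^{-1/21}F_\Omega)$. This proves (iii), because $\rho^2=(\ln\ln k)^{1/25}$ and $\ln T=\Theta(\ln\ln k)$. ∎

## VI. APPROXIMATION ALGORITHM FOR P

The frame, the pool and the sets $Z_\theta$ occur only in the analysis.

**Algorithm MATRIX-NETWORK**

1. Run the algorithm of [15] to get $z_0\le v(\mathrm P)$ and a network of cost at most $kz_0$. If $z_0=0$, return them.
2. Put $u=z_0/N$. Replace each connection or installation cost $c$ by $\min\{\lfloor c/u\rfloor,N^3\}$.
3. Draw the $\xi_{ijs}$ and compute $R$ as in Theorem 2. If the bound on the number of steps is exceeded, return the result of Step 1.
4. *Repeat* $N^2$ times: put each site $j\ge1$ into a fresh set $Y_0$ independently with probability $\min\{1,ty_j'\}$, where $t$ is given by (4), and call GREEDY($Y_0$).
5. Return the cheapest network found in Step 4, its original cost $\bar z$, and $\underline z=\max\{z_0,uz'\}$, where $z'$ is a rational number in $[z-1,z-\frac12]$.

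End.

**Theorem 4.** There is a randomized algorithm for SSCLP, with running time polynomial in the input length, that has the following property. For every instance with non-negative integer costs and capacity $k\ge16$, it returns a feasible network of cost $\bar z$ and a number $\underline z$ such that, with probability at least $1-2^{-n}$,
$$\underline z\le v(\mathrm P)\le\bar z\le\Big(\ln k-\tfrac1{50}\ln\ln\ln k+O(1)\Big)\underline z .$$

*Proof.* For $k$ below any fixed constant, use Theorem 1 and put $\underline z=\bar z/k$. For larger $k$, use MATRIX-NETWORK.

After Step 2 the optimum is at most $v(\mathrm P)/u\le kN\le N^2$, so Section IV applies. Assume (1). Theorem 2 shows that Step 3 succeeds and that $uz'\le v(\mathrm P)$. Hence $\underline z\le v(\mathrm P)$.

Consider one repetition, with the new costs. Since $1-e^{-x}\le\min\{1,x\}$, we may couple $Y_0$ with the sample $S$ so that every point of $S$ belongs to a site of $Y_0\cup\{0\}$. As $t\ge2$, the set $Y_0$ contains all $j\ge1$ with $y_j\ge\frac12$. Also $\mathbb E\,d(Y_0)\le tF_\Omega\le(t+1)F$.

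Let $Y'$ be the set of sites of the points counted in Theorem 3(iii). Apply Lemma 4 with $q=|S'\cup\mathcal P|$. Since $\mathbb Eq=O(N^2)$, its error term has expectation $O(1)$. Lemma 3 and Theorem 3 then give
$$\mathbb E\,g(Y_0)=O(\rho(z+1)),\qquad\mathbb E\,g(Y_0\cup Y')=O(z+1),\qquad\mathbb E\,d(Y')\ln\rho=O(z+1).$$
By Lemma 2, the network found has expected cost at most $\alpha(z+1)$, where $\alpha=t+O(1)$.

By Markov's inequality, each repetition costs at most $(\alpha+1)(z+1)$ with probability at least $1/(\alpha+1)$. So some repetition does, except with probability at most $2^{-N}$. This cost is below $N^3$, so the network returned uses no truncated cost. It has at most $N$ cost terms, each rounded down by less than $u$. Therefore
$$\bar z\le u(\alpha+1)(z'+2)+uN\le(\alpha+O(1))\,\underline z .$$
By (4), $t\le\ln k-\frac1{50}\ln\ln\ln k+1$. The total failure probability is at most $2^{1-N}\le2^{-n}$. ∎

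## VII. CONCLUDING REMARKS

The ratio $k$ of [15] has been reduced to $\ln k-\Omega(\ln\ln\ln k)$ for arbitrary costs. The saving over Theorem 1 is asymptotic. We have not optimized the constants or the running time, and we report no computational results. Three questions remain.

(i) Is the best possible saving of order $\ln\ln\ln k$, of order $\ln\ln k$ as allowed by [17], or in between?

(ii) The lower bound is valid whenever (1) holds, but the algorithm does not verify (1). Can the ratio be attained deterministically?

(iii) Can the matrix multiplier be replaced by a computation on network flows?

## APPENDIX A (PROOF OF LEMMA 5)

Write $D=D_\theta$, $Q_p=I-P_p$ and $t'=t-T$. Integrals over points are taken with respect to $y$. For a square matrix $A$ put $\Phi(A)=\int P_pAP_p$ and
$$\mathcal E(A)=\tfrac12\int\|[P_p,A]\|^2=\langle A,(1-\Phi)A\rangle,\qquad\mathcal C(A)=\iint\|[P_p,P_q]A\|^2,\qquad\Gamma=\mathcal E+\mathcal C .$$
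We use $\int\|P_pA\|^2=\|A\|^2$ repeatedly. The map $\Phi$ is self-adjoint, has spectrum in $[0,1]$, and fixes $I$. Thus $\mathcal E(A)\le\|A\|^2$. For symmetric $X$ we have $\mathcal E(X)=\int\|P_pXQ_p\|^2$. Expansion gives, for all $A$ and all symmetric $X$,
$$\int(Q_pAQ_p-A)=\Phi(A)-2A,\qquad\int\big(\|Q_pXQ_p\|^2-\|X\|^2\big)=-\|X\|^2-\mathcal E(X). \tag{A1}$$

Give the points of $S'$ and of $\mathcal P$ independent uniform arrival times in $[0,t']$ and $[0,T]$, respectively. In all products, later factors stand to the left.

### Step 1. A subspace on which the projections nearly commute

Let points arrive with intensity $y$ per unit time. Let $K_\tau$ be the product of their $Q_p$ up to time $\tau$, and put $X_\tau=K_\tau DK_\tau^T$. Then $0\preceq X_\tau\preceq I$. By (A1),
$$\mathbb EX_\tau\preceq\mathbb EK_\tau K_\tau^T=e^{-\tau}I,\qquad\int_0^\infty e^\tau\,\mathbb E\,\mathcal E(X_\tau)\,d\tau\le\|D\|^2\le\operatorname{tr}D .$$

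Let $\Delta_p=X-Q_pXQ_p=P_pX+Q_pXP_p$, where $X=X_\tau$. Since $\int\Delta_p=(2-\Phi)X$, expanding $\mathcal E(X-\Delta_p)$ gives
$$\frac d{d\tau}\mathbb E\,\mathcal E(X_\tau)\ge-4\,\mathbb E\,\mathcal E(X_\tau)+\mathbb E\int\mathcal E(\Delta_p).$$
Multiply by $e^\tau$ and integrate, noting that $e^\tau\mathbb E\,\mathcal E(X_\tau)$ has lower limit $0$ at infinity. This gives $\int_0^\infty e^\tau\,\mathbb E\int\mathcal E(\Delta_p)\,d\tau\le3\operatorname{tr}D$. The identity
$$[P_q,P_p]X=[P_q,\Delta_p]-[P_q,Q_pXP_p]-P_p[P_q,X]$$
shows that $\mathcal C(X)\le6\int\mathcal E(\Delta_p)+12\,\mathcal E(X)$. Hence $h(\tau)=e^\tau\mathbb E\,\Gamma(X_\tau)$ has integral $O(\operatorname{tr}D)$. We may therefore fix $t_1+t_2=t'$ with $h(t_1)+h(t_2)=O(\operatorname{tr}D/t')$.

Split $S'$ at time $t_1$. Form $X^{(1)}$ and $X^{(2)}$ from the two parts separately, each starting from $D$, and let $G=X^{(1)}X^{(2)}X^{(1)}$. The two matrices are independent, and $\mathbb E(X^{(i)})^2\preceq\mathbb EX^{(i)}\preceq e^{-t_i}I$. Moreover,
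$$\|[P_p,G]\|\le2\|[P_p,X^{(1)}]X^{(2)}\|+\|X^{(1)}[P_p,X^{(2)}]\| .$$
It follows that
$$\mathbb EG\preceq e^{-t'}I,\qquad\mathbb E\operatorname{tr}G\le e^{-t'}\operatorname{tr}D,\qquad\mathbb E\,\mathcal E(G)=O(e^{-t'}\operatorname{tr}D/t').$$

We round $G$ at a random threshold, a device of Connes [8]. Let $\Pi$ be the spectral projection of $G$ for the eigenvalues above a uniform $\zeta\in[\frac14,\frac12]$. Then $\Pi\preceq4G$, so $\mathbb E\,\mathcal C(\Pi)\le4e^{-t_2}\mathbb E\,\mathcal C(X^{(1)})$.

In an eigenbasis of $G$, with eigenvalues $\gamma_i$, put $w_{ij}=\int(P_p)_{ij}^2$. These symmetric weights have row sums $1$, and $\mathcal E(f(G))=\frac12\sum w_{ij}(f(\gamma_i)-f(\gamma_j))^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\zeta\,\mathcal E(\Pi)\le2\sum_{\max(\gamma_i,\gamma_j)>1/4}w_{ij}|\gamma_i-\gamma_j|\le8\sqrt{\mathcal E(G)\operatorname{tr}G}.$$
Since $t'\ge t/2$, we conclude that
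$$\mathbb E\Pi\preceq4e^{-t'}I,\qquad\mathbb E\operatorname{tr}\Pi\le4e^{-t'}ka_\theta,\qquad\mathbb E\,\Gamma(\Pi)=O(t^{-1/2})\,e^{-t'}ka_\theta. \tag{A2}$$

### Step 2. Splitting the subspace by the pool

Condition on $\Pi$, and write $\Gamma=\Gamma(\Pi)$. For $\omega\subseteq\mathcal P$, let $K_\omega$ be the product over the pool with factor $P_p$ for $p\in\omega$ and $Q_p$ otherwise. Then $\sum_\omega K_\omega K_\omega^T=I$. Put $\sigma_\omega=K_\omega\Pi K_\omega^T$, and **let $n_\omega$ be the number of eigenvalues of $\sigma_\omega$ that are at least $\frac12$**. It does not depend on the marks, and
$$\tfrac12n_\omega\le\operatorname{tr}\sigma_\omega\le n_\omega+2\operatorname{tr}(\sigma_\omega-\sigma_\omega^2). \tag{A3}$$
Let $K$ be the product of the $Q_p$ over the marked points. Put $X=K\Pi K^T$ and $\sigma=\sum_{\omega\text{ live}}\sigma_\omega$. We use the same symbols for the part of the pool that has arrived by time $\tau\le T$.

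Let $O_s$ be the product of the reflections $I-2P_p$ along a Poisson process of intensity $sy$. By (A1), and by $\int((I-2P_p)A(I-2P_p)-A)=4(\Phi-1)A$, the linear differential equations for the expectations give
$$\mathbb E\,O_sAO_s^T=e^{-4s(1-\Phi)}A,$$
$$\mathbb E\sum_{\omega\text{ live}}K_\omega AK_\omega^T=e^{-\tau}\,\mathbb E\,O_{3\tau/4}AO_{3\tau/4}^T,\qquad\mathbb E\,KAK^T=e^{-\tau}\,\mathbb E\,O_{\tau/4}AO_{\tau/4}^T. \tag{A4}$$
These identities hold for every $A$. They therefore extend to every homogeneous quadratic expression in $K_\omega$ or $K$.

For $O=O_s$ with $s\le T$, we get $\mathbb E\|[O,A]\|^2\le8T\mathcal E(A)$. Also $\int\mathcal E(P_p\Pi)\le2\Gamma$. Hence
$$\mathbb E\|[O,\Pi]\|^2+\mathbb E\int\|[O,P_p\Pi]\|^2=O(T\Gamma). \tag{A5}$$
Since $[P_p,O\Pi]=P_p[O,\Pi]-[O,P_p\Pi]+O[P_p,\Pi]$, it follows that $\mathbb E\,\mathcal E(O\Pi)=O(T\Gamma)$. A contraction $A$ satisfies $\mathcal E(AA^T)\le4\mathcal E(A)$. So by (A4), at time $\tau$,
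$$\mathbb E\sum_{\omega\text{ live}}\mathcal E(\sigma_\omega)+\mathbb E\,\mathcal E(X)=O(e^{-\tau}T\Gamma). \tag{A6}$$

We claim that at time $T$ each of the quantities
$$e_1=\sum_{\omega\text{ live}}\operatorname{tr}(\sigma_\omega-\sigma_\omega^2),\qquad e_2=\|\sigma-X\|^2,\qquad e_3=\sum_{\omega\text{ live}}\ \sum_{p\in\omega}\operatorname{tr}(Q_p\sigma_\omega)$$
has expectation $O(e^{-T}T^2\Gamma)$.

For $e_1$, a marked arrival replaces $\sigma_\omega$ by $Q_p\sigma_\omega Q_p$. An unmarked one splits it into $P_p\sigma_\omega P_p$ and $Q_p\sigma_\omega Q_p$. So $\mathbb E\sum_{\text{live}}\operatorname{tr}\sigma_\omega=e^{-\tau}\operatorname{tr}\Pi$, while by (A1)
$$\frac d{d\tau}\Big(e^\tau\,\mathbb E\sum_{\text{live}}\|\sigma_\omega\|^2\Big)=-3e^\tau\,\mathbb E\sum_{\text{live}}\mathcal E(\sigma_\omega).$$
Now use (A6) and $\|\Pi\|^2=\operatorname{tr}\Pi$.

For $e_2$, an unmarked arrival deletes the off-diagonal blocks of $\sigma$ with respect to $P_p$ and leaves $X$ unchanged. It raises $e_2$ by at most $2\|P_pXQ_p\|^2$. With (A1) for the marked arrivals, $\frac d{d\tau}\mathbb Ee_2\le-\mathbb Ee_2+2\,\mathbb E\,\mathcal E(X)$. Again use (A6).

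For $e_3$ we use the Mecke formula [13]. It states that the expectation of a sum over the points of a Poisson process is the integral against the intensity, with the other points distributed as the original process. Together with (A4) it gives
$$\mathbb Ee_3=e^{-T}\int_0^T\!\!\int\mathbb E\|Q_pOP_pO'\Pi\|^2\,dy\,d\tau,$$
where $O'=O_{3\tau/4}$ and $O=O_{3(T-\tau)/4}$ are independent. Since
$$Q_pOP_pO'\Pi=Q_pOP_p[O',\Pi]+Q_p[O,P_p\Pi]O',$$
the claim follows from (A5).

### Step 3. The four statements

Put $\mathrm{Err}=5(2e_1+e_2+2e_3)$. Step 2 and (A2) give (ii).

For (i), let $u\in U_\theta(Z)$ be a unit vector. The decomposition $u-Q_pw=P_pu+Q_p(u-w)$ is orthogonal. By induction, as in Sen [16], any product $K'$ of $Q_p$ over distinct points of $Z$ satisfies
$$|u-K'u|^2\le\sum_{p\in Z}|P_pu|^2\le\eta .$$
Also $|u-Du|^2\le\eta$. Hence $|u-Gu|\le9\sqrt\eta$ and $|u-\Pi u|\le18\sqrt\eta$. It follows that $u^TXu=|\Pi K^Tu|^2\ge(1-19\sqrt\eta)^2\ge\frac12$.

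Let $V$ be the projection onto $U_\theta(Z)$, and let $r$ be its rank. Then
$$r/2\le\operatorname{tr}(VX)\le\operatorname{tr}(V\sigma)+r/4+e_2 .$$
For each live $\omega$ that meets $Z$, choose $p\in\omega\cap Z$ and use $\sigma_\omega\preceq2P_p\sigma_\omega P_p+2Q_p\sigma_\omega Q_p$. Since $\sum_\omega\sigma_\omega\preceq I$, these $\omega$ contribute at most
$$2\sum_{p\in Z}\operatorname{tr}(VP_p)+2e_3\le2\eta r+2e_3$$
to $\operatorname{tr}(V\sigma)$. By (A3), the other live $\omega$ contribute at most $\sum_{\omega\cap Z=\emptyset}n_\omega+2e_1$. Rearranging proves (i).

Because $\int P_p=I$, we have $\mathbb E\sum_{\text{live}}x^{|\omega|}\operatorname{tr}\sigma_\omega=e^{-T}e^{(x-1)T}\operatorname{tr}\Pi$, given $\Pi$. So under these weights $|\omega|$ is Poisson with mean $T$. Chebyshev's inequality, (A2) and (A3) give (iii).

Finally, by (A3), the Mecke formula and (A4), the left side of (iv) is at most
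$$2e^{-T}\int_0^T\mathbb E\operatorname{tr}\big(D_{\theta'}\,O_{3\tau/4}\Pi O_{3\tau/4}^T\big)\,d\tau .$$
The first bound in (A2) gives (iv). ∎

## APPENDIX B (PROOF OF LEMMA 6)

Notation in this appendix is local. Put $\delta=(\ln T)^{-1/20}$. We may assume that $\delta$ is small, since one element per survivor always suffices. Call a non-negative quantity *negligible* if its expectation is $O(\delta)(\mu(J)+\nu)$.

We construct random numbers $x_j\ge0$ such that $\sum_j\mu_jx_j$ is negligible, and all but a negligible number of survivors $v$ are *covered*, meaning $\sum_{j\in v}\mu_jx_j\ge1$. This suffices. Choose each $j$ independently with probability $1-\delta^{\mu_jx_j}$. A covered set is missed with probability at most $\delta$, and we add one element for each survivor missed. The expected total is $O(\delta\ln(1/\delta))(\mu(J)+\nu)$, which is within the stated bound.

Set
$$H=\lceil3\delta^{-2}\rceil,\quad B=\delta^{-H},\quad A=B^5,\quad R=\lceil\delta^{-5}\rceil,\quad K=\lceil\delta^{-11}\rceil,\quad D=A^{R+1}.$$
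For small $\delta$ we have $\ln B\le\delta^{-3}$ and $D^K\le T$, and $B$ exceeds any fixed power of $1/\delta$.

### Step 1. Overlaps

Let $w_v(s)$ be the probability that $v$ survives, given the arrivals up to time $s$. It equals $e^{-(T-s)\mu(v)}$ until $v$ is hit, and $0$ afterwards. Put $M_j=\sum_{v\ni j}w_v$ and $M_{ij}=\sum_{v\ni i,j}w_v$.

The martingale $M_j$ has no upward jumps. Call $j$ *hot* from the first time that $M_j\ge1/\delta$, and *cool* before that. By the maximal inequality, the weight of the hot elements is negligible.

The product $w_uw_v$ is a submartingale with drift $\mu(u\cap v)w_uw_v$. For each initially cool $j$, stop the products with $u,v\ni j$ when $j$ becomes hot. Their sum is the stopped value of $M_j^2$, which is at most $M_j/\delta$. Summing with weights $\mu_j$, the expected total at time $T$ is at most $\nu/\delta$. This has two consequences.

First, $\int_0^T\mathbb EQ(s)\,ds\le\nu/\delta$, where
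$$Q(s)=\sum_{j\text{ cool}}\mu_j\sum_{u,v\ni j}\mu(u\cap v)\,w_uw_v=\sum_{j\text{ cool}}\ \sum_i\mu_i\mu_jM_{ij}^2 .$$
Second, for some $a\in\{D^{-1},\dots,D^{-K}\}$, the pairs with $a<\mu(u\cap v)\le aD$ contribute at most $\nu/(\delta K)$ to the expected total at time $T$. By the submartingale property, the same holds at all earlier times.

Call $u$ and $v$ *close* if $\mu(u\cap v)>a$, and *distant* otherwise. A set is close to itself. Put $W_r=1/(aA^r)$. For $1\le r\le R$, fix $s_r\in[T-2W_r,T-W_r]$ with
$$\mathbb EQ(s_r)\le\nu/(\delta W_r). \tag{B1}$$
These times are non-negative and increasing. Since $aDW_r\ge A$, at each time $s_r$ we have
$$\mathbb E\sum_{j\text{ cool}}\mu_j\sum_{u,v\ni j\text{ close}}w_uw_v\le\frac\nu{\delta K}+\frac\nu{\delta A}\le2\delta^{10}\nu. \tag{B2}$$

Say that $u\ni j$ is *$r$-admissible at $j$* if
$$\sum_{v\ni j,\ v\text{ close to }u}w_v(s_{r'})\le\delta/H\qquad\text{for all }r'\le r .$$
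By (B2), Markov's inequality and the martingale property of $w_u$,
$$\mathbb E\sum_{j\text{ cool at }s_r}\mu_j\sum_{u\ni j\text{ not }r\text{-admissible}}w_u(s_r)\le2RH\delta^9\nu=O(\delta\nu). \tag{B3}$$

For each $j$, choose by a fixed rule a largest family of at most $H$ pairwise distant survivors that contain $j$ and are $r$-admissible at $j$. Call its members the *witnesses* of $j$. Let $h_j^r$ be their number, and put $\varphi_j^r=\delta^{-h_j^r}$. Then $1\le\varphi_j^r\le B$, and $\varphi^r_j$ is nonincreasing in $r$.

Given the arrivals up to $s_r$, any $H$ pairwise distant sets all survive with probability at most $\exp(H^2aW_r)\prod w_u\le e\prod w_u$. So if $j$ is cool at $s_r$,
$$B\cdot\Pr\big[h_j^r=H\mid\text{arrivals up to }s_r\big]\le e\,\delta^{-2H}/H!\le\delta. \tag{B4}$$

### Step 2. Conditioning

We use correlation rounding as in [3], at two scales as in the strong regularity lemma [2]. Give each $j$ an independent exponential clock of rate $\mu_j$. Call $j$ *$\kappa$-revealed* if its clock is at most $\kappa$. Let $\mathcal F(s,\kappa)$ record the arrivals up to time $s$, the $\kappa$-revealed elements with their clocks, and the list of survivors through each such element.

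Put $\kappa_r=\delta^2/W_r$, so that $\kappa_{r+1}=A\kappa_r$, and define
$$\Psi_r(\kappa)=\sum_j\mu_j\,\mathbb E\ln\mathbb E\big[\varphi_j^r\mid\mathcal F(s_r,\kappa)\big].$$
These numbers lie in $[0,\mu(J)\ln B]$. By Jensen's inequality, $\Psi_r$ is nonincreasing in $\kappa$, and $\Psi_r(\kappa_{r+1})\ge\Psi_{r+1}(\kappa_{r+1})$ for $r<R$. Hence some $r\le R$ satisfies
$$\Psi_r(\kappa_r)-\Psi_r(\kappa_{r+1})\le\delta^2\mu(J). \tag{B5}$$
Fix this $r$ and drop it from $s,W,\varphi,h$. From now on $w_v$, $M_{ij}$, "hot" and "cool" refer to time $s$.

Revealing $i$ determines $\varphi_i$. By the Cauchy–Schwarz inequality, it therefore lowers the conditional variance of $\varphi_j$, in expectation, by at least $\operatorname{Cov}(\varphi_i,\varphi_j)^2/B^2$, where the covariance is also conditional. Element $i$ is revealed at rate $\mu_i$, and all variances are at most $B^2$. Thus
$$\int_0^\infty\sum_{i,j}\mu_i\mu_j\,\mathbb E\operatorname{Cov}\big(\varphi_i,\varphi_j\mid\mathcal F(s,\kappa)\big)^2\,d\kappa\le B^4\mu(J).$$
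Choose $\kappa\in[\kappa_r,\kappa_{r+1}]$ at which the integrand is at most $2B^4\mu(J)/\kappa_{r+1}$. Let $\mathcal F=\mathcal F(s,\kappa)$ and $\mathcal G=\mathcal F(s,\kappa_r)$. By (B1) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{j\text{ cool}}\ \sum_i\mu_i\mu_jM_{ij}\,\big|\operatorname{Cov}(\varphi_i,\varphi_j\mid\mathcal F)\big|\le\sqrt{\frac{2\nu\mu(J)}{B\delta^3}}\le\delta(\mu(J)+\nu). \tag{B6}$$

Let $X_j=\mathbb E[\varphi_j\mid\mathcal F]/\mathbb E[\varphi_j\mid\mathcal G]$, which has mean $1$. By (B5), $\sum_j\mu_j\mathbb E(X_j-1-\ln X_j)\le\delta^2\mu(J)$. Consequently
$$\sum_j\mu_j\Pr[X_j<\tfrac12]=O(\delta^2)\mu(J). \tag{B7}$$

Now define
$$x_j=16\cdot\mathbf 1[j\text{ hot}]+\delta\cdot\#\{\text{survivors containing }j\}+\frac{256\,\delta\,\varphi_j}{\mathbb E[\varphi_j\mid\mathcal G]}. \tag{B8}$$
Each of the three terms makes a negligible contribution to $\sum_j\mu_jx_j$. The first term covers every set whose hot elements weigh at least $\frac1{16}$. Call the other sets with $w_v>0$ *candidates*.

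### Step 3. A typical candidate

In this step we do not condition on survival. "Almost all candidates" means all except a family whose total $w$-weight is negligible.

For a candidate $v$, let $v^\circ$ consist of the cool $j\in v$ at which $v$ is admissible and $X_j\ge\frac12$. This set is $\mathcal F$-measurable. The cool part of $v$ weighs at least $\frac1{16}$, and $M_j\le1/\delta$ for cool $j$. So (B3) and (B7) show that $\mu(v^\circ)\ge\frac1{32}$ for almost all candidates.

Put $\chi_j=\varphi_j/\mathbb E[\varphi_j\mid\mathcal F]$. Given $\mathcal F$, the sum $\sum_{j\in v^\circ}\mu_j\chi_j$ has mean $\mu(v^\circ)$. The conditional variances of these sums, added with weights $w_v$, are negligible by (B6). By Chebyshev's inequality, the sum is at least $\frac1{64}$ for almost all candidates.

Call $j\in v^\circ$ *open for $v$* if $h_j<H$ and $v$ is distant from every witness of $j$. By admissibility, the sets through $j$ that are close to some witness have total $w$-weight at most $\delta$. Using $\mathbb E\chi_j=1$, $\chi_j\le B$ and (B4), we get
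$$\mathbb E\sum_vw_v\sum_{j\in v^\circ\text{ not open}}\mu_j\chi_j\le\delta\mu(J)+\delta\nu .$$
Hence almost all candidates satisfy
$$\sum_{j\text{ open for }v}\mu_j\chi_j\ge\frac1{128}. \tag{B9}$$

### Step 4. Conditioning on survival

Fix a candidate $v$. Modify the outcome by erasing all arrivals in $v$ after time $s$, keeping the clocks. Given the arrivals up to $s$, the modified outcome is distributed as the outcome conditioned on the survival of $v$, an event of probability $w_v$. So the expected number of uncovered survivors is
$$\mathbb E\sum_{v\text{ candidate}}w_v\,\mathbf 1[v\text{ is not covered in its modified outcome}]. \tag{B10}$$

Let $\ell=\sum_u\mu(u\cap v)$, summed over the survivors of the modified outcome. If $\ell\ge1/\delta$, the second term of (B8) covers $v$.

Suppose $\ell<1/\delta$. The data recorded by $\mathcal G$ differ between the two outcomes only if some survivor of the modified outcome contains both an erased arrival and a $\kappa_r$-revealed element. The erased arrivals and the clocks are independent of each other and of the remaining arrivals. So this has conditional probability at most $2W\ell\kappa_r\le2\delta$.

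Finally, suppose that these data agree and that (B9) holds in the original outcome. Then $\mathbb E[\varphi_j\mid\mathcal G]$ is the same in both outcomes, and so is admissibility. All original survivors still survive, and $v$ can be added to the witnesses of each open $j$. Thus $\varphi_j$ grows by a factor of at least $1/\delta$ at each open $j$. In the modified outcome, the third term of (B8) therefore contributes at least
$$256\sum_{j\text{ open for }v}\mu_jX_j\chi_j\ge1$$
to $\sum_{j\in v}\mu_jx_j$, where $X_j$ and $\chi_j$ have their original values. So $v$ is covered.

By Step 3, the expectation (B10) is therefore $O(\delta)(\mu(J)+\nu)$, as required. ∎

## References

[1] A. Aggarwal, A. Louis, M. Bansal, N. Garg, N. Gupta, S. Gupta, and S. Jain, A 3-approximation algorithm for the facility location problem with uniform capacities. *Math. Programming* **141** (2013) 527–547.

[2] N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy, Efficient testing of large graphs. *Combinatorica* **20** (2000) 451–476.

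[3] B. Barak, P. Raghavendra, and D. Steurer, Rounding semidefinite programming hierarchies via global correlation. *Proc. FOCS* (2011).

[4] J. Bar-Ilan, G. Kortsarz, and D. Peleg, Generalized submodular cover problems and applications. *Theoret. Comput. Sci.* **250** (2001) 179–200.

[5] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, and A. Wigderson, Towards a theory of non-commutative optimization. *Proc. FOCS* (2019).

[6] M. Charikar and S. Guha, Improved combinatorial algorithms for facility location problems. *SIAM J. Comput.* **34** (2005) 803–824.

[7] J. Chuzhoy and J. Naor, Covering problems with hard capacities. *SIAM J. Comput.* **36** (2006) 498–515.

[8] A. Connes, Classification of injective factors. *Ann. of Math.* **104** (1976) 73–115.

[9] M. Fürer and H. Yu, Packing-based approximation algorithm for the k-set cover problem. *Proc. ISAAC* (2011) 484–493.

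[10] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. *Geom. Funct. Anal.* **28** (2018) 100–145.

[11] A. Gupta, E. Lee, and J. Li, A local search-based approach for set covering. arXiv:2211.04444 (2022).

[12] R. Hassin and A. Levin, A better-than-greedy approximation algorithm for the minimum set cover problem. *SIAM J. Comput.* **35** (2005) 189–200.

[13] G. Last and M. Penrose, *Lectures on the Poisson Process.* Cambridge University Press (2017).

[14] L. Lovász, On determinants, matchings, and random algorithms. *Proc. Fundamentals of Computation Theory* (1979) 565–574.

[15] A. Mirzaian, Lagrangian relaxation for the star-star concentrator location problem: Approximation algorithm and bounds. *Networks* **15** (1985) 1–20.

[16] P. Sen, Achieving the Han–Kobayashi inner bound for the quantum interference channel. *Proc. ISIT* (2012).

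[17] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances. *Proc. STOC* (2001).

[18] L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* **2** (1982) 385–393.

[19] A. Zelikovsky, Better approximation bounds for the network and Euclidean Steiner tree problems. Technical Report CS-96-06, University of Virginia (1996).
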